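# Replay and the Critical Horizon: Tight Limits on Credit Assignment from Outcomes Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose every stage of a process contracts $\chi^2$-divergence by a factor $\eta<1$. Emadi (2026) shows that evaluating a decision $H$ steps before the outcome then takes $\Omega(\eta^{-H})$ independent rollouts, and concludes that deep processes need intermediate inspection. We determine how far this barrier moves when the random inputs of a finite-state process can be replayed. The learner sees only terminal outcomes and knows nothing of the transition maps. We prove three results. First, with unrestricted replay the minimax number of rollouts is $\Theta(H^2)$, so the horizon reachable with $N$ rollouts grows from order $\log N$ to order $\sqrt N$. Second, with $r$ rounds of replay it is $\eta^{-H/(2r)}$ up to polynomial factors. This is the exponent that independent rollouts obtain from $2r-1$ inspections. Third, the exponential barrier returns if the state space is unrestricted, or if only total variation is assumed to contract. The main tool is a bound, uniform in the horizon, on the signal carried by rare states.

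## 1. Introduction

A simulated production line can be rerun with the same breakdowns and a different first decision. An agent's environment can be rerun with the early random draws of one episode and the late draws of another. How much does this help in judging an early decision, if only a final pass or fail is reported? Can it replace inspection?

Emadi (2026) analyzes the case of independent rollouts. Under contraction at rate $\eta$, a decision $H$ steps from the end changes the success probability by at most $\eta^{H/2}$. A budget of $N$ rollouts therefore reaches back about
$$h_N=\ln N/\ln(1/\eta)$$
steps, the *critical horizon*. That paper treats correlation between rollouts as a loss of effective sample size, and identifies step-level supervision as the way past the horizon.

We show that correlation chosen by the learner is another way past it, and we find its limits. The table fixes the contraction rate, the number of states and the accuracy relative to $\eta^{H/2}$.

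| Data | Rollouts required | Horizon |
|---|---|---|
| Independent outcomes (Emadi) | $\Omega(\eta^{-H})$ | $\approx h_N$ |
| Independent rollouts, $m$ inspections (Emadi) | $\Omega(\eta^{-H/(m+1)})$ | $\approx(m+1)h_N$ |
| Outcomes only, $r$ rounds of replay | $\eta^{-H/(2r)}H^{O(1)}$ | $(2r+o(1))h_N$ |
| Outcomes only, unrestricted replay | $\Theta(H^2)$ | $\Theta(\sqrt N)$ |

The mechanism is that freezing all random inputs after step $t$ makes the outcome a deterministic function of the state at $t$. A frozen continuation thus acts as an inspection, and the learner can search for useful ones backward from the end.

The difficulty is accuracy. A polynomial search misses rare states. The learned model can therefore be wrong on an inverse-polynomial fraction of trajectories, while the effect being measured is exponentially small. We show that contraction suppresses these errors as fast as it suppresses the signal.

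**Summary of contributions.**

- **Replay Bound** (Section 3). Estimating the effect of a decision to within $\epsilon\eta^{H/2}$ takes $\Theta(H^2/\epsilon^2)$ rollouts. No lower bound on state probabilities is assumed.
- **Rounds in Place of Inspections** (Section 4). We find the exact exponent for every number of rounds. Polynomial cost is possible if and only if there are $\Omega(H/\log H)$ rounds.
- **Limits of Replay** (Section 5). Both the bound on the number of states and the $\chi^2$ form of contraction are needed.

### 1.1 Literature Review

The contraction assumption, the critical horizon and the inspection benchmark come from Emadi (2026). That paper's signal decay theorem concerns independent samples and is consistent with our results.

Reusing random inputs is the classical method of common random numbers (Glasserman and Yao 1992, Ng and Jordan 2000). Recent work applies shared randomness or replay to credit assignment for agents (Surio et al. 2026, Meng et al. 2026), and Samanta et al. (2026) analyze restarts from intermediate states. Averaging paired rollouts does not by itself improve the worst-case exponent (Example 1). Cheikhi and Russo (2023) show that temporal-difference methods can estimate value differences much better than outcome averaging, but their learner observes the states.

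Our way of distinguishing hidden states comes from automata learning (Angluin 1987), in particular the classification trees of Kearns and Vazirani (1994). Without an equivalence oracle, their guarantees cost a polynomial in the inverse error, which is exponential at our scale. Balcázar et al. (1994) prove that learning an $n$-state automaton with polynomially many processors takes parallel time $\Theta(n/\log n)$. This is the closest precedent for our threshold on rounds. Their learner has equivalence queries and identifies the automaton exactly, while ours has no such oracle and works with an inexact model.

### 1.2 Paper Organization

Section 2 gives the model. Sections 3 and 4 treat unrestricted and round-limited replay. Section 5 examines the assumptions. All proofs are in the appendices.

## 2. Problem Formulation

### 2.1 Processes with Replayable Inputs

**Definition 1 (Seeded Process).** Let $\mathcal Z\supseteq\{0,1\}$ have at most $k$ elements. Given a decision $a\in\{0,1\}$, a *seeded process* evolves by
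$$Z_0=a,\qquad Z_t=f_t(Z_{t-1},U_t),\qquad R=g(Z_H)\in\{0,1\}.$$
The maps $f_t$ are measurable, and the *seeds* $U_1,\dots,U_H$ are independent and uniform on $[0,1)$.

Write $K_t$ for the kernel of step $t$ and $P_t^a$ for the law of $Z_t$. Let $\mu_t=(P_t^0+P_t^1)/2$. The value function is $V_t=K_{t+1}\cdots K_Hg$, and the *credit* of the decision is
$$A=V_0(1)-V_0(0).$$

**Assumption 1 (Contraction).** For some $\eta\in(0,1)$, every step satisfies $\chi^2(PK_t\|QK_t)\le\eta\,\chi^2(P\|Q)$ for all $P,Q$.

Throughout, $\theta=\sqrt\eta$. Lemma 1 gives $|A|\le\theta^H$, so we measure error in units of $\theta^H$.

**Definition 2 (Replay Supervision).** A *query* specifies $(a,u_1,\dots,u_H)$ and returns the outcome $R$. The learner knows only $H$, $k$ and $\eta$. An *$r$-round* learner submits $r$ batches of queries, each chosen before any of its own answers are seen.

For $0<\epsilon\le1/4$, let $N_r$ be the least worst-case number of queries with which a randomized $r$-round learner achieves
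$$\mathbb P\big(|\hat A-A|\le\epsilon\theta^H\big)\ge2/3$$
on every seeded process satisfying Assumption 1. Write $N_\infty$ when the number of rounds is unrestricted.

**Example 1 (One Kernel, Two Simulators).** Take $\mathcal Z=\{0,1\}$ and $g(z)=z$. In the *copy–reset process*, a seed copies the state with probability $\theta$ and otherwise resets it to a fair bit. In the *flip process*, a seed flips the state with probability $(1-\theta)/2$.

Both have the binary symmetric kernel, whose contraction coefficient is $\theta^2$, and both have $A=\theta^H$. In the flip process, rollouts from the two decisions with common seeds always disagree. Averaging their differences therefore needs order $\eta^{-H}$ pairs.

### 2.2 Information-Theoretic Preliminaries

Write $\operatorname{osc}h=\max h-\min h$, and $\operatorname{sd}_\mu$ for standard deviation under $\mu$. We use the following standard consequences of contraction; see Polyanskiy and Wu (2017) for background.

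**Lemma 1 (Consequences of Contraction).** Let $L$ be a product of $j$ consecutive kernels. For all distributions $\mu$, functions $h$, states $z,z'$ and sets $D$:

(a) $\operatorname{sd}_\mu(Lh)\le\theta^j\operatorname{sd}_{\mu L}(h)$.

(b) $\operatorname{osc}(Lh)\le\theta^j\operatorname{osc}h$. Equivalently, any two rows of $L$ are within total variation $\theta^j$.

(c) $\big|\sqrt{L(z,D)}-\sqrt{L(z',D)}\big|\le\theta^j$.

## 3. The Replay Bound: Why Quadratically Many Outcomes Suffice

We describe the learner, bound the effect of the states it misses, and state matching bounds. *Proofs are in Appendix B.*

### 3.1 Frozen Suffixes as Inspections

A *prefix* at time $t$ is a string $x=(a,u_1,\dots,u_t)$, and a *suffix* is a string $s=(u_{t+1},\dots,u_H)$. A *random prefix* has independent uniform entries, so its state has law $\mu_t$. The outcome of $xs$ depends on $x$ only through its state.

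A *sorter* at time $t$ is a binary tree with a suffix at each internal node. To sort a prefix, start at the root and branch on the outcome obtained by appending the node's suffix. For $t<H$, each leaf stores a *representative* prefix that sorts to that leaf. Different leaves have representatives with different states. Hence there are at most $k$ leaves, and sorting takes at most $k$ queries. The sorter at time $H$ tests the empty suffix, so it reads $g$.

**Algorithm 1** (parameter $n$).

1. For $t=H,\dots,1$, build the sorter at time $t-1$. Start with one leaf holding a random prefix. Draw $J$ uniformly from $\{0,\dots,n-1\}$ and perform $J$ trials:
   - Draw a random prefix $x$ at time $t-1$ and a seed $u$. Sort $x$, and let $x'$ be the representative of its leaf.
   - Sort $xu$ and $x'u$ at time $t$. If their paths separate at a suffix $s$, split the leaf of $x'$ using the suffix $us$. The new leaves have representatives $x$ and $x'$.
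2. Set $\hat V_H=g$. For $t=H,\dots,1$ and each leaf at time $t-1$, with representative $x'$, draw $n$ fresh seeds $u$. Define $\hat V_{t-1}$ on that leaf as the average of $\hat V_t$ on the leaves reached by $x'u$.
3. Sort the two decisions at time $0$ and return $\hat A=\hat V_0(1)-\hat V_0(0)$.

The algorithm only recombines seeds that it drew at random. It never needs to know what a seed means.

### 3.2 Why Rare States Carry Little Signal

Define the *normalized signal* as the measure
$$\nu_t=\frac{|P_t^1-P_t^0|}{2\theta^t}.$$
Contraction and Cauchy–Schwarz give $\nu_t(D)\le\sqrt{\mu_t(D)}$. If the learner misses probability $p$ at every step, this bounds its relative error by order $H\sqrt p$, which would lead to $H^3$ queries. The next lemma improves the error to order $\sqrt{Hp}$ when $Hp\le1$.

**Lemma 2 (Rare-State Bound).** There are constants $\lambda_*$ and $C_1$, depending only on $\eta$, such that for all $\lambda\ge\lambda_*$,
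$$\Sigma(\lambda):=\sum_{t=0}^H\sum_z\big(\nu_t(z)-\lambda\mu_t(z)\big)_+\le\frac{C_1}{\lambda}.$$

The bound depends on neither $H$ nor $k$. The reason is that concentrating the signal on a rare set uses up some of the total mass of $\nu_t$. That mass starts at one and never increases.

### 3.3 The Replay Bound

**Theorem 1 (Replay Bound).** For all $H\ge1$, $k\ge2$ and $0<\epsilon\le1/4$,
$$\frac{(1-\theta)^2}{72\,\theta}\cdot\frac{H^2}{\epsilon^2}\;\le\;N_\infty\;\le\;C_\eta\,k^3\,\frac{H^2}{\epsilon^2},$$
where $C_\eta$ depends only on $\eta$.

For fixed $k$ and $\eta$, an absolute error $\delta\le\theta^H/4$ thus costs $\Theta(H^2\eta^H/\delta^2)$ queries. Outcome averaging costs order $1/\delta^2$ in the worst case. At a given absolute accuracy, contraction makes replay exponentially cheaper.

## 4. Rounds in Place of Inspections

Algorithm 1 is sequential, whereas rollouts are often run in batches. With $r\le H$ rounds, we divide the steps into $r$ segments of length at most $\ell=\lceil H/r\rceil$ and treat one per round. *Proofs are in Appendix C.*

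### 4.1 One Segment per Round

Given a list $S_t$ of suffixes, the *reading* $Y_t$ of a prefix is its vector of outcomes on that list. It is a function of the state. The next algorithm runs fitted value iteration (see Munos and Szepesvári 2008) on readings, within a range that shrinks by $\theta$ at each step.

**Algorithm 2** (parameters $n,M$). Let $S_H$ contain only the empty suffix, and set $\hat V_H=g$ and $I_H=[0,1]$. Process the segments $[b',b]$ from last to first.

1. For each $b'\le t<b$, draw $M$ random seed strings $w$ for steps $t+1,\dots,b$. Let $S_t$ consist of the suffixes $ws$ with $s\in S_b$.
2. For each such $t$, draw $n$ fresh random prefixes $xu$ at time $t+1$. In one batch, obtain the readings $Y_t$ of $x$ and $Y_{t+1}$ of $xu$.
3. For $t=b-1,\dots,b'$, regress $\hat V_{t+1}(Y_{t+1})$ on $Y_t$ by least squares, over functions with values in $I_{t+1}$ and oscillation at most $\theta^{H-t}$. Call the fit $\hat V_t$. Give unobserved readings any fitted value, and let $I_t$ be the interval spanned by the fitted values.
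4. At most $k$ distinct readings were observed at time $b'$. Shorten $S_{b'}$ to at most $k$ suffixes that still separate them. Transfer the fitted values to the shortened readings, and give all other readings any fitted value.

The last batch also reads the two decisions at time $0$. Return $\hat A=\hat V_0(1)-\hat V_0(0)$.

The algorithm learns every value function, up to an additive constant, at that function's own scale.

**Proposition 1 (Value Estimation at Every Step).** Algorithm 2 uses $r$ rounds and at most $4kHnM$ queries. For every $t$,
$$\mathbb E\operatorname{sd}_{\mu_t}(\hat V_t-V_t)\le\theta^{H-t}\,H\sqrt k\left(\frac3{\theta\sqrt n}+\frac{\theta^{-\ell}}M\right).$$
If all prefixes use the same decision $a$, this holds with $P_t^a$ in place of $\mu_t$.

### 4.2 The Optimal Tradeoff

**Theorem 2 (Rounds and Rollouts).** There is an absolute constant $C$ such that, for $1\le r\le H$,
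$$\frac16\,\eta^{-\lfloor H/r\rfloor/2}\;\le\;N_r\;\le\;\frac{C\,k^{5/2}H^4}{\eta\,\epsilon^3}\,\eta^{-\lceil H/r\rceil/2}.$$
The lower bound holds with two states, even for deciding whether $A=\theta^H$ or $A=-\theta^H$.

Inverting Theorems 1 and 2 gives the horizons in the introduction.

**Corollary 1 (Critical Horizon Under Replay).** Fix $k$, $\eta$ and $\epsilon$. As $N\to\infty$, the largest $H$ with $N_r\le N$ is $(2r+o(1))h_N$ for fixed $r$, and is $\Theta(\sqrt N)$ for $r=\infty$. Moreover, $N_{r(H)}$ is polynomially bounded in $H$ if and only if $r(H)=\Omega(H/\log H)$.

In particular, a single nonadaptive batch already doubles the critical horizon.

Emadi's testing problem gives the learner data from only one of the two alternatives. The same exponent applies there.

**Corollary 2 (Testing Without a Reference).** Suppose the kernels and $g$ are known, the maps $f_t$ are unknown, and $|A|\ge\epsilon\theta^H$. Let $a$ be fixed and hidden, so that queries specify only seeds. Then $a$ can be identified with probability $2/3$ in $r$ rounds, using
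$$\operatorname{poly}(H,k,1/\epsilon,1/\eta)\cdot\eta^{-\lceil H/r\rceil/2}$$
queries. The lower bound of Theorem 2 also holds for this problem.

## 5. Limits of Replay

*Proofs for this section are in Appendix D.*

**Proposition 2 (When the Barrier Returns).**

(a) If Assumption 1 is replaced by its consequence Lemma 1(b), then $N_\infty\ge\theta^{-H}/3$, already for $k=2$.

(b) Under Assumption 1, for $k\ge4$,
$$N_\infty\ge\tfrac1{72}\min\big\{\sqrt{k/H},\ \eta^{-H}\big\}.$$

The process in part (b) is lumpable, in distribution, to a two-state chain. Replay therefore needs more than a small Markov abstraction: the seeds themselves must act through a small state.

A particular chain may forget much faster than its one-step coefficient indicates. If it has no rare states, Algorithm 1 follows the actual rate.

**Proposition 3 (The Actual Mixing Rate).** In place of Assumption 1, suppose that for some $B\ge1$ and $\vartheta\in(0,1]$,
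$$\operatorname{osc}(K_{i+1}\cdots K_th)\le B\vartheta^{t-i}\operatorname{osc}h\quad\text{for all }i\le t\text{ and all }h.$$
Suppose also that every nonzero $\mu_t(z)$ is at least $p_{\min}$. Then Algorithm 1 achieves error $\epsilon\vartheta^H$ with probability $2/3$, using $\operatorname{poly}(H,k,B,1/\vartheta,1/p_{\min},1/\epsilon)$ queries.

This covers every fixed, strictly positive transition matrix of rank at least two. Take $\vartheta$ to be its second-largest eigenvalue modulus and $B$ polynomial in $H$.

## 6. Conclusion

**The main finding.** For finite-state processes, the exponential cost of outcome supervision depends on how rollouts are drawn. With $r$ rounds of replay the exponent is divided by exactly $2r$, and with unrestricted replay the cost is quadratic.

**Implications for inspection design.** For measuring credit, rounds can substitute for inspections. The threshold $H/\log H$ that Emadi obtains for inspections per trajectory reappears as the number of rounds needed with no inspections.

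**Limitations and open questions.** Replay makes a small effect measurable without making it larger. We assume exact replay, which suits simulators better than physical lines. Fixing a language model's sampling seeds need not yield a small state space. The dependence on $k$ and the polynomial factor in Theorem 2 are not determined. The quadratic lower bound concerns estimation, and finding only the sign of the credit may be cheaper.

# Electronic Companion

## Appendix A. Proofs for Section 2 (Preliminaries)

**Proof of Lemma 1.** The kernel $L$ contracts $\chi^2$ by $\theta^{2j}$. Put $\phi=Lh-\mu Lh$ and $P=(1+c\phi)\mu$ for small $c>0$. By Cauchy–Schwarz,
$$c\operatorname{Var}_\mu\phi=(PL-\mu L)h\le\sqrt{\chi^2(PL\|\mu L)}\operatorname{sd}_{\mu L}(h)\le\theta^jc\operatorname{sd}_\mu(\phi)\operatorname{sd}_{\mu L}(h).$$
This proves (a). Taking $\mu$ uniform on two states proves (b).

For (c), let $p=L(z,D)$ and $q=L(z',D)$. Apply (a) to $h=\mathbf 1_D$ with weights $\beta,1-\beta$ on $z,z'$. This gives
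$$(p-q)^2\le\theta^{2j}\left(\frac p{1-\beta}+\frac q\beta\right).$$
The infimum of the bracket over $\beta\in(0,1)$ is $(\sqrt p+\sqrt q)^2$. ∎

For lower bounds we use the *idealized version* of a process. In it, every pair $(t,u)$ is assigned its own independent uniform variable, which replaces $u$ whenever $u$ is used at step $t$.

**Lemma 3 (Scrambling).** A learner that succeeds with probability at least $2/3$ on all seeded processes with given kernels and terminal map also does so on the idealized version of each.

**Proof.** Fix $m$, draw independent uniform shifts $\xi_{t,i}$, and replace the seed $u$ at step $t$ by the fractional part of $mu+\xi_{t,\lfloor mu\rfloor}$. For every value of the shifts this preserves the uniform law, and hence the kernels.

Fix the learner's randomness. It receives boundedly many binary answers, so only finitely many seeds can occur in its queries. For large $m$, distinct such seeds have distinct values of $\lfloor mu\rfloor$. Its view then has exactly the idealized law. Let $m\to\infty$ and apply bounded convergence over the learner's randomness. ∎

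## Appendix B. Proofs for Section 3 (Replay Bound)

**Proof of Lemma 2.** Define
$$D_t(\lambda)=\{z:\nu_t(z)>\lambda\mu_t(z)\},\qquad\Phi_t(\lambda)=\nu_t(D_t(\lambda))-\lambda\mu_t(D_t(\lambda)),$$
so that $\Sigma=\sum_t\Phi_t$. Since $\sum_z\nu_t^2/\mu_t=\eta^{-t}\chi^2(P_t^1\|\mu_t)\le1$,
$$\mu_t(D_t(\lambda))\le\lambda^{-2}.\tag{1}$$
Also $\nu_t\le\theta^{-t}\mu_t$, so $\Phi_t(\lambda)=0$ for $\lambda\ge\theta^{-t}$. For $L=K_{i+1}\cdots K_t$ and any set $D$, the inequality $\nu_i\le\lambda\mu_i+(\nu_i-\lambda\mu_i)_+$ gives
$$\nu_iL(D)\le\lambda\mu_t(D)+\Phi_i(\lambda)\max_zL(z,D).\tag{2}$$

**Part 1: Concentration uses up mass.** Let $\tau_t=\nu_t(\mathcal Z)$, so $\tau_0=1$. We claim that for every $D$ and $\delta>0$,
$$\nu_t(D)\le(1+\delta)\,\nu_{t-1}K_t(D)+\frac{\tau_{t-1}-\tau_t}{2\delta}.\tag{3}$$
This is trivial if $\tau_{t-1}=0$. Otherwise write
$$P_{t-1}^1-P_{t-1}^0=\theta^{t-1}\tau_{t-1}(P-Q),$$
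where $P,Q$ are distributions with disjoint supports. Put $\bar P=(P+Q)/2$. Then
$$\omega:=\nu_{t-1}K_t=\tau_{t-1}\bar PK_t,\qquad\nu_t=\tau_{t-1}|PK_t-\bar PK_t|/\theta.$$
Let $y=\nu_t/\omega$ on the support of $\omega$. Because $\chi^2(P\|\bar P)=1$, contraction gives $\sum_z\omega y^2\le\tau_{t-1}$. Hence
$$\sum_z\omega(y-1)^2\le2(\tau_{t-1}-\tau_t).$$
Now sum $y\le1+\delta+(y-1)^2/(4\delta)$ against $\omega$ over $D$. This proves (3).

**Part 2: A bound at one threshold.** Set $\lambda_0=\sqrt{2/(1-\theta)}$ and $\kappa=(1+\theta)/2$. Take $\lambda\ge\lambda_0$, $\lambda'=(1+\delta)\lambda$ and $D=D_t(\lambda')$. Since $\mu_t$ is a mixture of rows of $K_t$, Lemma 1(b) and (1) give
$$\max_zK_t(z,D)\le\theta+\lambda_0^{-2}=\kappa.$$
By (2) and (3),
$$\Phi_t(\lambda')\le(1+\delta)\kappa\,\Phi_{t-1}(\lambda)+\frac{\tau_{t-1}-\tau_t}{2\delta}.$$
Sum over $t\ge1$, using $\Phi_0(\lambda')=0$. With $G(\lambda)=\Sigma(\lambda)/\lambda$, we obtain
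$$G(\lambda')\le\kappa\,G(\lambda)+\frac1{2(\lambda'-\lambda)}.$$
We iterate in the manner of Giaquinta and Giusti (1982), along $\lambda_i=\lambda_0(1+1/i)$ for $i\ge1$. Since $G(\lambda_i)\le H+1$, the remainder vanishes, and
$$G(2\lambda_0)\le\sum_{i\ge1}\kappa^{i-1}\frac{i(i+1)}{2\lambda_0}=\frac1{\lambda_0(1-\kappa)^3}.$$
Thus $\Sigma(\lambda_*)\le16/(1-\theta)^3$ for $\lambda_*=2\lambda_0$.

**Part 3: Larger thresholds.** Let $1\le j\le t$, $L=K_{t-j+1}\cdots K_t$ and $D=D_t(\lambda_*\theta^{-j})$. By (1), some row of $L$ gives $D$ mass at most $\theta^{2j}$. By Lemma 1(c), every row gives it mass at most $4\theta^{2j}$. Since $\nu_t\le\theta^{-j}\nu_{t-j}L$, inequality (2) yields
$$\Phi_t(\lambda_*\theta^{-j})\le4\theta^j\,\Phi_{t-j}(\lambda_*).$$
For $t<j$ the left side is zero. Therefore $\Sigma(\lambda_*\theta^{-j})\le4\theta^j\Sigma(\lambda_*)$ for all $j\ge0$. As $\Sigma$ is nonincreasing, the lemma follows with $C_1=64\lambda_*/(\theta(1-\theta)^3)$. ∎

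**Proof of Theorem 1.** Let $c_t(z)$ be the leaf reached by state $z$, and $\pi_t(z)$ the state of that leaf's representative. Define
$$q_t(z)=\mathbb P_U\big[c_t(f_t(z,U))\ne c_t(f_t(\pi_{t-1}(z),U))\big],\qquad p_t=\sum_z\mu_{t-1}(z)q_t(z).$$

**Part 1: Sorting errors.** We use the standard online-to-batch argument. Imagine running all $n$ trials for the sorter at time $t-1$. The conditional probability that a trial causes a split equals $p_t$ for the current tree. There are at most $k-1$ splits, and $J$ is uniform. Hence $\mathbb Ep_t\le k/n$.

**Part 2: Bias.** Set $Q_t(z,\cdot)=K_t(\pi_{t-1}(z),\cdot)$. Let $\bar V_t=Q_{t+1}\cdots Q_Hg$ and $\bar A=\bar V_0(1)-\bar V_0(0)$. The rows of $Q_t$ are rows of $K_t$, so $Q_t$ contracts oscillation by $\theta$. Thus $\operatorname{osc}\bar V_t\le\theta^{H-t}$. Since $\bar V_t$ is constant on leaves,
$$|(Q_t-K_t)\bar V_t|\le\theta^{H-t}q_t.$$
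Telescoping gives $\bar A-A=\sum_t(P_{t-1}^1-P_{t-1}^0)(Q_t-K_t)\bar V_t$. Using $0\le q_t\le1$,
$$|\bar A-A|\le2\theta^{H-1}\sum_t\sum_z\nu_{t-1}(z)q_t(z)\le2\theta^{H-1}\Big(\lambda\sum_tp_t+\Sigma(\lambda)\Big).$$
If $n\ge\lambda_*^2kH$, take $\lambda=\sqrt{n/(kH)}$ and apply Lemma 2:
$$\mathbb E|\bar A-A|\le2(1+C_1)\,\theta^{H-1}\sqrt{kH/n}.\tag{4}$$

**Part 3: Variance.** Condition on the sorters. Put
$$\xi_t=\hat V_t-Q_{t+1}\hat V_{t+1},\qquad E_i=\hat V_i-\bar V_i=\sum_{t=i}^{H-1}Q_{i+1}\cdots Q_t\,\xi_t.$$
Given $\hat V_{t+1},\dots,\hat V_H$, each entry of $\xi_t$ has mean zero and standard deviation at most $\operatorname{osc}(\hat V_{t+1})/(2\sqrt n)$. The terms of $E_i(z)-E_i(z')$ are therefore orthogonal.

Two rows of $Q_{i+1}\cdots Q_t$ differ by at most $2\theta^{t-i}$ in $\ell_1$. Writing $o_t=\eta^{-(H-t)}\mathbb E(\operatorname{osc}\hat V_t)^2$ and applying Minkowski's inequality to each term, we get
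$$\mathbb E\big(E_i(z)-E_i(z')\big)^2\le\frac{\eta^{H-i-1}}n\sum_{t>i}o_t.\tag{5}$$
For any fixed $z'$ we have $(\operatorname{osc}E_i)^2\le4\sum_z(E_i(z)-E_i(z'))^2$. Hence
$$o_i\le2+\frac{8k}{\eta n}\sum_{t>i}o_t.$$
If $n\ge16kH/\eta$, backward induction gives $o_i\le4$. Then (5) gives $\mathbb E(\hat A-\bar A)^2\le4H\eta^{H-1}/n$.

Combine this with (4). Taking $n$ to be a large enough $\eta$-dependent multiple of $kH/\epsilon^2$ gives $\mathbb E|\hat A-A|\le\epsilon\theta^H/3$, and Markov's inequality gives the required accuracy. The number of queries is at most $(3k+k^2)Hn+2k$.

**Part 4: Lower bound.** Compare the idealized copy–reset processes with copy probabilities $\theta$ and $\theta'=\theta(1-4\epsilon/H)$. Their credits differ by at least
$$(1-e^{-4\epsilon})\theta^H>2\epsilon\theta^H.$$
By Lemma 3, a successful learner's two views differ by at least $1/3$ in total variation. By Pinsker's inequality, their relative entropy is at least $2/9$.

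Help the learner as follows. For each query, reveal the types of its seeds (copy, reset to 0, reset to 1) from step $H$ backward, stopping at the first reset. These types and the decision determine the answer. Each newly revealed type is a reset with probability at least $1-\theta$. So $N$ queries reveal at most $N/(1-\theta)$ new types in expectation.

The relative entropy of one type under $\theta'$ with respect to $\theta$ is at most its $\chi^2$-divergence, $(\theta-\theta')^2/(\theta(1-\theta))$. The chain rule gives
$$\frac29\le\frac{16\,\theta\epsilon^2N}{(1-\theta)^2H^2}.\qquad∎$$

## Appendix C. Proofs for Section 4 (Rounds)

**Proof of Proposition 1.** Each reading takes at most $kM$ queries, and there are at most $2Hn+2$ readings. This gives the count.

Fix a segment $[b',b]$ and a time $b'\le t<b$. Let $\Pi_t$ be conditional expectation under $\mu_t$ given the unshortened reading $Y_t$. Put
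$$W_t=K_{t+1}\cdots K_b\hat V_b,\qquad h^*=\Pi_tK_{t+1}\hat V_{t+1}.$$
On the support of $\mu_t$,
$$\hat V_t-W_t=(\hat V_t-h^*)+\Pi_tK_{t+1}(\hat V_{t+1}-W_{t+1})+(\Pi_tW_t-W_t).\tag{6}$$

**Part 1: Fitting error.** Condition on $S_t$ and $\hat V_{t+1}$, which are independent of the sample used at time $t$. Let $d=\theta^{H-t-1}$, so that $I_{t+1}$ has length at most $d$. For each reading $c$ of positive probability $m_c$, let $n_c$ be its count. If it was observed, let $\bar y_c$ be its mean response and $\hat h_c$ its fitted value.

The constraint set is convex, and it contains $h^*$ by Lemma 1(b). Projection onto it cannot increase the distance to $h^*$. Thus
$$\mathbb E\sum_cn_c(\hat h_c-h_c^*)^2\le\mathbb E\sum_cn_c(\bar y_c-h_c^*)^2\le kd^2/4.$$
Readings with $n_c\ge nm_c/2$ therefore contribute at most $kd^2/(2n)$ to $\mathbb E\|\hat V_t-h^*\|^2_{L^2(\mu_t)}$.

On the other readings the error is at most $d$. Chebyshev's inequality gives $\mathbb P(n_c<nm_c/2)\le4/(nm_c)$, so they contribute at most $4kd^2/n$. Hence
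$$\mathbb E\|\hat V_t-h^*\|_{L^2(\mu_t)}\le3\theta^{H-t-1}\sqrt{k/n}.$$
Shortening $S_{b'}$ changes values only on unobserved readings, so the bound also holds after shortening.

**Part 2: Merging error.** Condition on the earlier rounds. For states $z,z'$, let $p$ be the probability that a common random seed string carries them to different readings at time $b$. Since $\hat V_b$ is a function of that reading,
$$|W_t(z)-W_t(z')|\le p\,\theta^{H-b},\qquad\mathbb P\big(Y_t(z)=Y_t(z')\big)=(1-p)^M.$$
Also $p^2(1-p)^M\le p^2e^{-pM}\le M^{-2}$, and
$$\big(W_t(z)-\Pi_tW_t(z)\big)^2\le\sum_{z'}\mathbf 1\{Y_t(z')=Y_t(z)\}\big(W_t(z)-W_t(z')\big)^2.$$
It follows that
$$\mathbb E\|W_t-\Pi_tW_t\|_{L^2(\mu_t)}\le\theta^{H-b}\sqrt k/M\le\theta^{H-t}\,\theta^{-\ell}\sqrt k/M.$$

**Part 3: Propagation.** Let $\beta=\sqrt k\,\big(3/(\theta\sqrt n)+\theta^{-\ell}/M\big)$. By Lemma 1(a), the middle term of (6) has standard deviation at most $\theta\operatorname{sd}_{\mu_{t+1}}(\hat V_{t+1}-W_{t+1})$. Induction from $t=b$ gives
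$$\mathbb E\operatorname{sd}_{\mu_t}(\hat V_t-W_t)\le(b-t)\beta\,\theta^{H-t}.$$
Lemma 1(a) also gives $\operatorname{sd}_{\mu_t}(W_t-V_t)\le\theta^{b-t}\operatorname{sd}_{\mu_b}(\hat V_b-V_b)$. Induction over segments yields
$$\mathbb E\operatorname{sd}_{\mu_t}(\hat V_t-V_t)\le(H-t)\beta\,\theta^{H-t}.$$
The only property of the laws used was $\mu_{t+1}=\mu_tK_{t+1}$, which $P_t^a$ shares. ∎

**Proof of Theorem 2.** For the upper bound, take
$$n=\lceil1296\,kH^2/(\eta\epsilon^2)\rceil,\qquad M=\lceil12H\sqrt k\,\theta^{-\ell}/\epsilon\rceil.$$
Since $|\hat A-A|=2\operatorname{sd}_{\mu_0}(\hat V_0-V_0)$, Proposition 1 gives $\mathbb E|\hat A-A|\le\epsilon\theta^H/3$. Apply Markov's inequality.

The lower bound uses a block-by-block argument of the kind familiar from parallel search (Karp et al. 1988). Take the idealized copy–reset process, but let a copy at step 1 send $z$ to $z\oplus\sigma$, where $\sigma$ is a hidden fair bit. Then $A=(-1)^\sigma\theta^H$, so a successful estimate identifies $\sigma$.

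Divide the steps into $r$ consecutive blocks of length at least $\lfloor H/r\rfloor$, numbered from the end. Define a surrogate run in which a round-$j$ query is answered by the value of its latest reset in blocks $1,\dots,j$, or by $0$ if there is none. This run is independent of $\sigma$.

Its round-$j$ queries depend only on the learner's randomness and the seed types in blocks $1,\dots,j-1$. Each of them therefore has no reset in block $j$ with conditional probability at most $\theta^{\lfloor H/r\rfloor}$. Unless this happens for some query, the real and surrogate runs agree. Hence
$$\tfrac23\le\tfrac12+N\theta^{\lfloor H/r\rfloor}.\qquad∎$$

**Proof of Corollary 2.** For the lower bound, repeat the preceding argument with $\sigma=0$ and a hidden fair bit $a$.

For the upper bound, we remove the unknown additive constant in $\hat V_t$ by subtracting a quantile. Let $t$ be the least integer with $\theta^t\le1/(8k)$, so that $\theta^{-t}\le8k/\theta$. If $t\ge H$, then $O(k^2/(\eta\epsilon^2))$ independent outcomes suffice.

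Otherwise choose $v$ with $P_t^0(V_t=v)\ge1/k$, and set $\alpha=P_t^0(V_t<v)+1/(2k)$. The two laws of $Z_t$ are within total variation $1/(8k)$. For either $a$, therefore,
$$P_t^a(V_t<v)\le\alpha-\frac3{8k},\qquad P_t^a(V_t\le v)\ge\alpha+\frac3{8k}.$$

Let $\zeta=|A|/(20\sqrt k)$. Since $\theta^{H-t}\le8k|A|/(\theta\epsilon)$, Proposition 1 gives $\operatorname{sd}_{P_t^a}(\hat V_t-V_t)\le\zeta$ with probability $0.9$, within the stated budget. Let $c$ be the mean of $\hat V_t-V_t$ under $P_t^a$. By Chebyshev's inequality,
$$|\hat V_t-V_t-c|\le\zeta\sqrt{8k}<0.15|A|$$
outside a set of probability $1/(8k)$.

Read $O(k^2/(\eta\epsilon^2))$ further independent prefixes at time $t$, in the round that creates $S_t$. With probability $0.9$, the empirical $\alpha$-quantile of their $\hat V_t$-values is within $0.15|A|$ of $v+c$. With probability $0.9$, their mean is within $|A|/4$ of $V_0(a)+c$, because $\operatorname{osc}\hat V_t\le\theta^{H-t}$.

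The mean, minus the quantile, plus $v$, then estimates $V_0(a)$ with error less than $|A|/2$. This identifies $a$ with probability at least $0.7$. ∎

## Appendix D. Proofs for Section 5 (Limits of Replay)

**Proof of Proposition 2.** We work in the idealized model of Lemma 3.

**Part (a).** Let each seed copy the bit with probability $\theta$ and otherwise reset it to $0$. The credit is $\theta^H$. If step 1 instead always resets to $0$, the credit is zero and all answers are $0$. Both processes satisfy Lemma 1(b).

Along the learner's all-zero run, each query consists entirely of copies with probability $\theta^H$. So the two views differ by at most $N\theta^H$ in total variation, and success requires $N\theta^H\ge1/3$.

**Part (b).** Let $m=\lfloor k/2\rfloor$. A state is a bit together with a tag in $\{1,\dots,m\}$, and $g$ returns the bit. Each seed encodes, independently for every current tag, a flip of probability $(1-\theta)/2$ and an independent uniform new tag. The contraction coefficient is $\eta$. Name the states so that the two decisions start at distinct tags, with bits $a\oplus\sigma$ for a hidden fair bit $\sigma$. Then $A=(-1)^\sigma\theta^H$.

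Compare this with a tree model in which every prefix of positive length receives its own independent flip and tag. The two models can be coupled to agree until two distinct explored prefixes of equal length share a tag. In the tree model the tags are independent of the answers, so this has probability at most $HN^2/(2m)$.

We bound the information in the tree model by a known correlation argument (Wen et al. 2026, Appendix B; see Evans et al. 2000 for fixed trees). Condition on all earlier answers. The bits on the path to a new leaf form a binary Markov chain. Each adjacent pair has a joint law of the form
$$p_{xy}\propto\alpha(x)\beta(y)\big(1+\theta(-1)^{x+y}\big).$$
By Cauchy–Schwarz, both of its variances are at least $(\sqrt{p_{00}p_{11}}+\sqrt{p_{01}p_{10}})^2$. Its correlation is therefore nonnegative and at most
$$\frac{\sqrt{p_{00}p_{11}}-\sqrt{p_{01}p_{10}}}{\sqrt{p_{00}p_{11}}+\sqrt{p_{01}p_{10}}}=\theta.$$

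Correlations multiply along a binary Markov chain, and the mutual information of two bits, in nats, is at most their squared correlation. Each answer thus adds at most $\eta^H$ to the information about $\sigma$. Pinsker's inequality gives
$$\frac23\le\frac12+\sqrt{N\eta^H/2}+\frac{HN^2}{2m}.$$
One of the last two terms is at least $1/12$. Hence $N\ge\min\{\eta^{-H}/72,\sqrt{m/(6H)}\}$, and $m\ge k/3$ completes the proof. ∎

**Proof of Proposition 3.** Use the notation of Appendix B, and restrict functions at time $t$ to the support of $\mu_t$. All representatives lie in these supports almost surely. Set $\gamma=\epsilon\vartheta/(8B^2H)$.

Part 1 of the proof of Theorem 1 did not use contraction. So $\mathbb E\sum_tp_t\le kH/n$, and we also have $q_t(z)\le p_t/p_{\min}$. For polynomially large $n$, Markov's inequality gives $q_t\le\gamma$ for all $t$ with probability $5/6$. Hoeffding's inequality and a union bound give $|\xi_t|\le\gamma\operatorname{osc}\hat V_{t+1}$ for all $t$ with probability $5/6$.

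On both events, $e_t=\hat V_t-K_{t+1}\hat V_{t+1}$ satisfies $\operatorname{osc}e_t\le4\gamma\operatorname{osc}\hat V_{t+1}$. Moreover,
$$\hat V_i-V_i=\sum_{t=i}^{H-1}K_{i+1}\cdots K_t\,e_t.$$
Suppose $\operatorname{osc}\hat V_t\le2B\vartheta^{H-t}$ for all $t>i$, as holds at $t=H$. Then
$$\operatorname{osc}(\hat V_i-V_i)\le8B^2H\gamma\,\vartheta^{H-i-1}=\epsilon\vartheta^{H-i}.$$
Thus $\operatorname{osc}\hat V_i\le(B+\epsilon)\vartheta^{H-i}\le2B\vartheta^{H-i}$, and the induction continues. At $i=0$ it gives $|\hat A-A|\le\epsilon\vartheta^H$. ∎
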